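\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\W}{\mathcal{W}_2}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\est}{\widehat{\pi}(\varphi)}

\title{A Short Proof of Unbiasedness for an Estimator of\\
Stationary Distributions of McKean--Vlasov SDEs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the estimator of Awadelkarim, Chada and Jasra for the stationary
distribution of a McKean--Vlasov stochastic differential equation (MVSDE). It
randomizes both a discretization level and a time horizon. The original proof of
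unbiasedness sends the horizon to infinity first, and so needs an ergodic theory
for several discretized processes. We sum over the levels first. The theorem then
follows from Fubini's theorem, one Gronwall estimate on a bounded time interval,
and the contraction of the MVSDE itself, with no restriction on the coarsest step
size. Separately, we examine when the expectation in the theorem exists. It can
fail to exist if the number of particles grows linearly in the level. It does
exist if particle numbers and horizons grow geometrically and the coarsest step
is small.
\end{abstract}

\section{Introduction}

This article concerns the McKean--Vlasov stochastic differential equation (MVSDE)
\begin{equation}\label{eq:sde}
dX_t=a\big(X_t,\overline{\xi}_1(X_t,\mu_t)\big)\,dt
    +b\big(X_t,\overline{\xi}_2(X_t,\mu_t)\big)\,dW_t,\qquad X_0=x_0\in\R^d,
\end{equation}
in which $\mu_t$ is the law of $X_t$, $W$ is a $d$-dimensional Brownian motion and
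\[
\overline{\xi}_j(x,\mu)=\int_{\R^d}\xi_j(x,z)\,\mu(dz),\qquad j\in\{1,2\}.
\]
The coefficients are maps $a:\R^d\times\R\to\R^d$,
$b:\R^d\times\R\to\R^{d\times d}$ and $\xi_j:\R^{2d}\to\R$. If the drift is
sufficiently dissipative, then $\mu_t$ converges to a stationary distribution
$\pi$ \cite{wang}, and one would like to compute $\pi(\varphi)=\int\varphi\,d\pi$.
A simulation has a positive step size, finitely many particles and a finite
horizon, and each of these causes a bias; see \cite{alrachid}.

Randomizing the truncation of a telescoping sum is a general way to remove such
biases \cite{mcl,rhee}. Building on the double randomization of Jasra, Law and Yu
\cite{jly}, Awadelkarim, Chada and Jasra \cite{acj} constructed an estimator
$\est$, and their main theorem states that $\E[\est]=\pi(\varphi)$. Their proof
fixes the level $l$ of discretization and lets time tend to infinity. It passes
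through an invariant measure $\pi^l$ of the nonlinear Euler scheme, the long-time
behaviour of the particle system, a random invariant measure $\Pi^l$, a
conditional law of large numbers, and the convergence of $\pi^l$ and $\Pi^l$ to
$\pi$. Related long-time results for Euler and particle schemes can be found in
\cite{bao,ww}. Schuh and Souttar \cite{ss} give a general method for proving
uniform-in-time error bounds, and point out that such bounds allow one to exchange
the long-time limit with the approximation limit.

Our observation is that, for this estimator, the exchange needs no long-time
analysis of the scheme. The expectation of $\est$ is a double series over levels
and horizons. If the expectation exists, Fubini's theorem lets us sum over the
levels first. This removes the discretization while the horizon is still finite,
and the remaining limit involves only the exact equation \eqref{eq:sde}. The two
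estimates that we then need are classical in kind: the finite-time coupling of
Sznitman \cite{sznitman} (see \cite{bt} for early work on time-discretized
particles) and the contraction of Wang \cite{wang}. We prove both. The only result
on MVSDEs that we quote is well-posedness.

\subsection{Contributions}
\begin{itemize}
\item We give a short proof of the unbiasedness theorem of \cite{acj}, for the
same estimator, coefficients and test functions. The requirement that the coarsest
level $l_*$ be large is removed.
\item We show that existence of the expectation, which the theorem presupposes,
does not follow from the assumptions on the coefficients. It can fail for the
simulation parameters suggested in \cite{acj}.
\item For large $l_*$, we give parameters for which the expectation exists and the
variance is finite. We also show that the iterated limit computed in \cite{acj}
equals $\pi(\varphi)$ for all parameters.
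\end{itemize}

Section~\ref{sec:method} recalls the estimator. Section~\ref{sec:theory} contains
the theorem, its proof and a discussion of integrability, and
Section~\ref{sec:conc} concludes. The lemmas used for the theorem are proved in
Appendix~\ref{app:main}. Appendix~\ref{app:int} serves only the discussion.

\section{Method}\label{sec:method}

\subsection{Discretization}

Fix $l_*\in\N_0$, and let $\{N_l\}_{l\ge l_*}$ and $\{I_p\}_{p\ge0}$ be
non-decreasing sequences of positive integers that tend to infinity. Let
$W^0,W^1,\dots$ be independent Brownian motions in $\R^d$, and abbreviate
\[
a[x,\mu]=a\big(x,\overline{\xi}_1(x,\mu)\big),\qquad
b[x,\mu]=b\big(x,\overline{\xi}_2(x,\mu)\big).
\]
Level $l$ has step size $\Delta_l=2^{-l}$. For $i\in\{0,\dots,N_l\}$ and
$t\in\Delta_l\N_0$, set $X^{l,i}_0=x_0$ and
\begin{equation}\label{eq:scheme}
X^{l,i}_{t+\Delta_l}=X^{l,i}_t+a[X^{l,i}_t,\eta^l_t]\,\Delta_l
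 +b[X^{l,i}_t,\eta^l_t]\,(W^i_{t+\Delta_l}-W^i_t),\qquad
\eta^l_t=\frac1{N_l}\sum_{k=1}^{N_l}\delta_{X^{l,k}_t}.
\end{equation}
Particles $1,\dots,N_l$ form the interacting system of \cite{acj}. Particle $0$
uses their empirical measure without contributing to it. It is the chain on which
the estimator is evaluated, and as in \cite{acj} we write $U^l_t=X^{l,0}_t$. The
levels are coupled synchronously, by sharing the Brownian motions.

\subsection{The Estimator}

For $\varphi:\R^d\to\R$, $l\ge l_*$ and $p\ge0$, define
\[
S_{l,p}=\frac1{I_p}\sum_{t=1}^{I_p}\varphi(U^l_t),\qquad
D_{l,p}=S_{l,p}-S_{l-1,p}-S_{l,p-1}+S_{l-1,p-1},
\]
where $S_{l,p}=0$ if $l=l_*-1$ or $p=-1$. The variable $D_{l,p}$ is denoted
$\overline{\xi}_{l,p}$ in \cite[Section~3.2]{acj}; it is a mixed difference of the
type used in multi-index Monte Carlo \cite{cdhj,hnt}. Let $\PP_L$ and $\PP_P$ be
positive probability mass functions on $\{l_*,l_*+1,\dots\}$ and $\N_0$. Draw
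$L\sim\PP_L$ and $P\sim\PP_P$, independently of each other and of the Brownian
motions. The estimator of \cite{acj} is
\begin{equation}\label{eq:est}
\est=\frac{D_{L,P}}{\PP_L(L)\,\PP_P(P)}.
\end{equation}

\section{Theoretical Results}\label{sec:theory}

\subsection{Notation}

We write $|\cdot|$ for the Euclidean norm, which for matrices is the Frobenius
norm, and $\|Z\|_2=\E[|Z|^2]^{1/2}$. For a function $f$, $\|f\|$ is the supremum
norm, $|f|_{\Lip}$ is the Lipschitz constant and
$\|f\|_{\Lip}=\max(\|f\|,|f|_{\Lip})$. The derivatives of $a$ in its two arguments
are $\nabla_1a$ and $\nabla_2a$. The set $\mathcal{P}_2$ of probability measures on
$\R^d$ with finite second moment is complete for the Wasserstein distance $\W$.

\subsection{Assumptions}

We work under the two hypotheses of the theorem in \cite[Section~3.3]{acj}.
\begin{itemize}
\item[\textbf{(A1)}] The function $a$ is continuously differentiable with bounded
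derivatives, $b$ is Lipschitz, and $\xi_1,\xi_2$ are bounded and Lipschitz.
\item[\textbf{(A2)}] We have $\lambda:=\alpha-\beta>0$, where
\[
\alpha=-\sup_{x\in\R^{d+1}}\sup_{|y|=1}y^\top\nabla_1a(x)y,\qquad
\beta=2\|\nabla_2a\|\,\|\xi_1\|_{\Lip}+2|b|_{\Lip}^2(1+\|\xi_2\|_{\Lip})^2.
\]
\end{itemize}
Under (A1), $a[x,\mu]$ and $b[x,\mu]$ are Lipschitz on $\R^d\times\mathcal{P}_2$.
Hence, for each square-integrable initial condition independent of $W$, the MVSDE
has a unique strong solution with $\E[\sup_{t\le T}|X_t|^2]<\infty$ for all $T$,
and its law is determined by the initial law \cite{cd,wang}. Under (A1-2) there is
a unique stationary distribution $\pi\in\mathcal{P}_2$; see Lemma~\ref{lem:erg}.

\subsection{Unbiasedness of the Estimator}

\begin{theorem}\label{thm:main}
Assume (A1-2). For every $l_*\in\N_0$ and every bounded Lipschitz
$\varphi:\R^d\to\R$,
\begin{equation}\label{eq:series}
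\sum_{p=0}^\infty\ \sum_{l=l_*}^\infty\E[D_{l,p}]=\pi(\varphi).
\end{equation}
Consequently
\[
\E[\est]=\pi(\varphi)
\]
whenever the left-hand side is defined, that is, whenever the positive or the
negative part of $\est$ is integrable.
\end{theorem}

\begin{proof}
Put $s_p=I_p^{-1}\sum_{t=1}^{I_p}\mu_t(\varphi)$ and $s_{-1}=0$. By
Lemma~\ref{lem:finite}, $\E[\varphi(U^l_t)]\to\mu_t(\varphi)$ as $l\to\infty$, for
each fixed $t\in\N$. The sum over $l$ telescopes, so
\[
\sum_{l=l_*}^\infty\E[D_{l,p}]=\lim_{l\to\infty}\E[S_{l,p}-S_{l,p-1}]=s_p-s_{p-1}.
\]
By Lemma~\ref{lem:erg}, $\mu_t(\varphi)\to\pi(\varphi)$, and hence the averages
$s_p$ tend to $\pi(\varphi)$. Summing over $p$ gives \eqref{eq:series}. Finally,
$(L,P)$ is independent of the Brownian motions, so Tonelli's theorem gives
\begin{equation}\label{eq:tonelli}
\E[\est^{\pm}]=\sum_{p=0}^\infty\ \sum_{l=l_*}^\infty\E[D_{l,p}^{\pm}].
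\end{equation}
If one of these two numbers is finite, their difference is the series in
\eqref{eq:series}.
\end{proof}

\begin{rem}
Assumption (A2) enters only through $\mu_t(\varphi)\to\pi(\varphi)$. The theorem
therefore holds for any model that satisfies (A1) and for which $\mu_t$ converges
weakly to $\pi$. The way in which consecutive levels are coupled plays no role
either.
\end{rem}

\subsection{Discussion}\label{sec:disc}

The statement in \cite{acj} leaves the existence of $\E[\est]$ implicit. That paper
provides for it through a further assumption (A3), which is not listed among the
hypotheses of its theorem. Assumption (A3) is the ratio test, first in $p$ and then
in $l$, for the series
\begin{equation}\label{eq:abs}
\E|\est|=\sum_{l,p}\E|D_{l,p}|,
\end{equation}
so Theorem~\ref{thm:main} applies whenever it holds. No proof can dispense with the
existence of the expectation, even for the parameters $N_l=l$ and $I_p=2^p$
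suggested in \cite[Section~3.4]{acj}.

\begin{prop}\label{prop:counter}
Let $N_l=l$ and $I_p=2^p$. There are a model satisfying (A1-2) and a bounded
Lipschitz $\varphi$ such that $\E[\est]$ is undefined for every $l_*\ge1$ and all
positive mass functions $\PP_L,\PP_P$.
\end{prop}

In particular, the finite variance conjectured in \cite{acj} for these parameters
does not follow from (A1-2).

Two questions remain. The proof in \cite{acj} evaluates $\E[\est]$ as an iterated
limit, with the horizon sent to infinity first, and one may ask whether that limit
is correct when the expectation does not exist. One may also ask for parameters
under which (A1-2) alone guarantee existence. Only here do we take $l_*$ large.

\begin{prop}\label{prop:int}
Assume (A1-2), let $l_*$ be large enough and let $\varphi$ be bounded and
Lipschitz.
\begin{itemize}
\item[(i)] For all $\{N_l\}$ and $\{I_p\}$, we have
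$\sum_{l=l_*}^\infty\sum_{p=0}^\infty\E[D_{l,p}]=\pi(\varphi)$.
\item[(ii)] If $\sum_lN_l^{-1/4}$ and $\sum_pI_p^{-1/4}$ are finite, for instance
if $N_l=2^l$ and $I_p=2^p$, then $\est$ is integrable and $\E[\est]=\pi(\varphi)$.
In this case $\PP_L$ and $\PP_P$ can be chosen so that the variance is finite.
\end{itemize}
\end{prop}

\section{Conclusion}\label{sec:conc}

The mean of the estimator of \cite{acj} is determined by two facts: the scheme
converges at each fixed time, and the MVSDE converges to equilibrium. Long-time
stability of the scheme belongs to a different question, namely which parameters
give the estimator finite moments. We have not tried to optimize the condition in
Proposition~\ref{prop:int}(ii), and we make no claim of finite expected cost.

\appendix

\section{Convergence Results}\label{app:main}

This appendix completes the proof of Theorem~\ref{thm:main}. Lemma~\ref{lem:coef}
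restates the assumptions in mean square. Lemma~\ref{lem:erg} treats the limit in
time and Lemma~\ref{lem:finite} the limit in the level.

\subsection{The Coefficients}

\begin{lemma}\label{lem:coef}
Assume (A1). There is a constant $K>0$ with the following property. Let $Z,Z'$ be
random vectors and $\nu,\nu'$ random elements of $\mathcal{P}_2$ such that
$\|Z-Z'\|_2\le r$ and $\|\W(\nu,\nu')\|_2\le r$. Then $f=a[Z,\nu]-a[Z',\nu']$ and
$g=b[Z,\nu]-b[Z',\nu']$ satisfy
\begin{gather}
\|f\|_2+\|g\|_2\le Kr,\label{eq:lip}\\
2\,\E\langle Z-Z',f\rangle+\|g\|_2^2\le-2\alpha\|Z-Z'\|_2^2+2\beta r^2.
\label{eq:diss}
\end{gather}
\end{lemma}

\begin{proof}
We have
$|\overline{\xi}_j(Z,\nu)-\overline{\xi}_j(Z',\nu')|
\le\|\xi_j\|_{\Lip}\big(|Z-Z'|+\W(\nu,\nu')\big)$,
and the right-hand side has $L^2$ norm at most $2\|\xi_j\|_{\Lip}\,r$. As $a$ and
$b$ are Lipschitz, this gives \eqref{eq:lip}, and more precisely
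$\|g\|_2\le2|b|_{\Lip}(1+\|\xi_2\|_{\Lip})\,r$. Changing the two arguments of $a$
one at a time gives
\[
\E\langle Z-Z',f\rangle\le-\alpha\|Z-Z'\|_2^2+2\|\nabla_2a\|\,\|\xi_1\|_{\Lip}\,r^2 .
\]
The last two bounds yield \eqref{eq:diss}.
\end{proof}

We use the lemma in two situations. If $\nu,\nu'$ are the laws of $Z,Z'$, we may
take $r=\|Z-Z'\|_2$. If $(Z,Z')$ is one of the pairs $(Z_k,Z'_k)$, $0\le k\le N$,
and $\nu,\nu'$ are the empirical measures of $Z_1,\dots,Z_N$ and
$Z'_1,\dots,Z'_N$, we may take $r=\max_k\|Z_k-Z'_k\|_2$, because
$\W(\nu,\nu')^2\le N^{-1}\sum_{k=1}^N|Z_k-Z'_k|^2$.

\subsection{Ergodicity of the MVSDE}

The next lemma is a special case of \cite[Theorem~3.1]{wang}.

\begin{lemma}\label{lem:erg}
Assume (A1-2). Then \eqref{eq:sde} has a unique stationary distribution
$\pi\in\mathcal{P}_2$, and $\W(\mu_t,\pi)\le e^{-\lambda t}\,\W(\delta_{x_0},\pi)$.
\end{lemma}

\begin{proof}
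Let $X,X'$ be two solutions driven by the same Brownian motion, and put
$r_t=\|X_t-X'_t\|_2$. It\^o's formula and \eqref{eq:diss} give
$\frac{d}{dt}r_t^2\le-2\lambda r_t^2$. Coupling the initial conditions optimally,
we see that the map $\Phi_t$ from the initial law to the law at time $t$ contracts
$(\mathcal{P}_2,\W)$ by the factor $e^{-\lambda t}$. By Banach's theorem, $\Phi_1$
has a unique fixed point $\pi$. Since $\Phi_1\Phi_t\pi=\Phi_t\Phi_1\pi=\Phi_t\pi$,
we have $\Phi_t\pi=\pi$ for all $t$. The bound follows from
$\mu_t=\Phi_t\delta_{x_0}$.
\end{proof}

\subsection{Convergence on a Bounded Time Interval}

Let $X^i$ be the solution of \eqref{eq:sde} driven by $W^i$, so that
$X^0,X^1,\dots$ are i.i.d. For $t\in\Delta_l\N_0$ set
\[
e^l_t=\max_{0\le i\le N_l}\|X^{l,i}_t-X^i_t\|_2,\qquad
\varepsilon_l=\Delta_l^{1/2}+N_l^{-1/2}.
\]

\begin{lemma}\label{lem:finite}
Assume (A1) and let $T\in\N$. Then $e^l_t\le C\varepsilon_l$ for all $l$ and all
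grid times $t\le T$, where $C$ depends only on $T$, the coefficients and
$\sup_{s\le T}\|X^0_s\|_2$. The same holds if $x_0$ is replaced by i.i.d.\
square-integrable initial values $X^{l,i}_0=X^i_0$ that are independent of the
Brownian motions.
\end{lemma}

\begin{proof}
Let $c\in\{a,b\}$, let $t<T$ be a grid time and let $s\in[t,t+\Delta_l]$. Write
$\nu_t$ for the empirical measure of $X^1_t,\dots,X^{N_l}_t$. Then
\begin{align*}
\|c[X^{l,i}_t,\eta^l_t]-c[X^i_t,\nu_t]\|_2&\le Ke^l_t,\\
\|c[X^i_t,\nu_t]-c[X^i_t,\mu_t]\|_2&\le CN_l^{-1/2},\\
\|c[X^i_t,\mu_t]-c[X^i_s,\mu_s]\|_2&\le K\|X^i_t-X^i_s\|_2\le C\Delta_l^{1/2}.
\end{align*}
The first and third lines follow from \eqref{eq:lip} and the linear growth of the
coefficients. For the second, note that
$\overline{\xi}_j(X^i_t,\nu_t)-\overline{\xi}_j(X^i_t,\mu_t)$ is the average over
$1\le k\le N_l$ of the terms $\xi_j(X^i_t,X^k_t)-\overline{\xi}_j(X^i_t,\mu_t)$.
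These are bounded by $2\|\xi_j\|$, and given $X^i_t$ the terms with $k\ne i$ are
independent and centred. So the average has $L^2$ norm at most
$4\|\xi_j\|N_l^{-1/2}$.

Thus on $[t,t+\Delta_l]$ the coefficients of \eqref{eq:scheme} and \eqref{eq:sde}
differ by at most $C(e^l_t+\varepsilon_l)$ in $L^2$. Subtracting the two equations
and using the Cauchy--Schwarz inequality and It\^o's isometry, we obtain for every
grid time $u\le T$
\[
(e^l_u)^2\le C\Delta_l\sum_{t\in\Delta_l\N_0,\ t<u}\big((e^l_t)^2+\varepsilon_l^2\big).
\]
The discrete Gronwall inequality finishes the proof.
\end{proof}

\section{Integrability Results}\label{app:int}

Nothing in this appendix is used for Theorem~\ref{thm:main}.

\subsection{Proof of Proposition~\ref{prop:counter}}

Take $d=2$, $x_0=0$ and
\[
a(x,v)=-x+(0,v/3)^\top,\qquad b=\operatorname{diag}(1,0),\qquad
\xi_1(x,z)=\sin z_1,\qquad \xi_2=0.
\]
Then (A1-2) hold, with $\alpha=1$ and $\beta=2/3$. Let
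$\varphi(x)=\max(-1,\min(x_2,1))$.

The first coordinate $Z^{l,i}$ of $X^{l,i}$ is the Euler scheme of an
Ornstein--Uhlenbeck process, and is a linear function of $W^i$ alone. Solving the
recursion for the second coordinate of $U^l$ gives
\[
S_{l,0}=\varphi(U^l_1)=\frac1l\sum_{i=1}^lG^{l,i},\qquad
G^{l,i}=\frac{\Delta_l}3\sum_{k=0}^{2^l-1}(1-\Delta_l)^{2^l-1-k}\sin Z^{l,i}_{k\Delta_l},
\]
where we used $|G^{l,i}|\le1/3$. Each $G^{l,i}$ is an odd function of $W^i$, and so
is centred. Level $l-1$ does not use $W^l$. Hence, for $l>l_*$, we have
$\E[D_{l,0}\mid W^l]=G^{l,l}/l$, and therefore
\[
\E|D_{l,0}|\ge\frac{\E|G^{l,1}|}{l}.
\]
Let $Z$ be the first coordinate of $X^1$. By Lemma~\ref{lem:finite} and convergence
of Riemann sums, $G^{l,1}\to G=\frac13\int_0^1e^{s-1}\sin Z_s\,ds$ in $L^2$. For
$0<s\le1$ the variable $Z_s$ is centred Gaussian with variance $v_s>0$, so
\[
\E[Z_1\sin Z_s]=e^{s-1}\,\E[Z_s\sin Z_s]=e^{s-1}v_se^{-v_s/2}>0.
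\]
Thus $\E[Z_1G]>0$, and $\E|G^{l,1}|\to\E|G|>0$. The series \eqref{eq:abs} therefore
diverges. If just one of the two numbers in \eqref{eq:tonelli} were infinite, then
$\E[\est]$ would be $\pm\infty$, contrary to Theorem~\ref{thm:main}. So both are
infinite. \qed

\subsection{Proof of Proposition~\ref{prop:int}}

Take $l_*$ such that $\Delta_{l_*}\le\min\{1/(2\alpha),\lambda/K^2\}$, and put
$\rho=e^{-\lambda/2}$. Below, $C$ does not depend on $l$, $p$ or time. The
contraction that we use is standard (compare \cite{acj} and \cite[Lemma~4.2]{ww}),
and the passage from it to \eqref{eq:unif} follows the method of \cite{ss}.

\emph{Contraction.} Let $Y,\widetilde Y$ be two runs of \eqref{eq:scheme} with the
same Brownian increments, started from square-integrable states that are
independent of those increments. Put $r_t=\max_i\|Y^i_t-\widetilde Y^i_t\|_2$.
Expanding the square and applying Lemma~\ref{lem:coef},
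\[
\|Y^i_{t+\Delta_l}-\widetilde Y^i_{t+\Delta_l}\|_2^2
\le(1-2\alpha\Delta_l)\|Y^i_t-\widetilde Y^i_t\|_2^2+(2\beta\Delta_l+K^2\Delta_l^2)r_t^2
\le(1-\lambda\Delta_l)r_t^2 .
\]
Hence $r_{t+1}\le\rho\,r_t$.

\emph{Dependence on the level.} By Lemma~\ref{lem:erg},
$\sup_t\|X^0_t\|_2<\infty$. Restart the scheme from $(X^i_n)_i$ at time $n\in\N_0$.
One time unit later, the restarted run is within $\rho\,e^l_n$ of the original run,
and within $C\varepsilon_l$ of $(X^i_{n+1})_i$ by Lemma~\ref{lem:finite}. So
$e^l_{n+1}\le\rho\,e^l_n+C\varepsilon_l$, and since $e^l_0=0$,
\begin{equation}\label{eq:unif}
\sup_{n\in\N_0}e^l_n\le C\varepsilon_l .
\end{equation}
In particular, $\|X^{l,i}_n\|_2\le C$ for all $l$, $i$ and $n\in\N_0$.

\emph{Dependence on the horizon.} Now restart all particles from $x_0$ at time
$s\in\N_0$. At time $s+n$, particle $0$ of the restarted run has the law of
$U^l_n$, is independent of $U^l_s$, and is within $C\rho^n$ of $U^l_{s+n}$ in
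$L^2$. Therefore
\[
\big|\E[\varphi(U^l_{s+n})]-\E[\varphi(U^l_n)]\big|
+\big|\operatorname{Cov}\big(\varphi(U^l_s),\varphi(U^l_{s+n})\big)\big|\le C\rho^n .
\]
It follows that $\E[\varphi(U^l_n)]$ is within $C\rho^n$ of a limit $m_l$. Summing
the covariances gives
\begin{equation}\label{eq:mix}
\|S_{l,p}-m_l\|_2\le CI_p^{-1/2}.
\end{equation}

\emph{Proof of (i).} By \eqref{eq:mix}, $\sum_p\E[D_{l,p}]=m_l-m_{l-1}$, where
$m_{l_*-1}=0$. By \eqref{eq:unif} and Lemma~\ref{lem:erg},
$|m_l-\pi(\varphi)|\le C\varepsilon_l$. So the sum over $l$ telescopes to
$\pi(\varphi)$.

\emph{Proof of (ii).} Set $\varepsilon_{l_*-1}=I_{-1}=1$. The four terms of
$D_{l,p}$ can be paired as differences in $l$ or as differences in $p$. By
\eqref{eq:unif}, \eqref{eq:mix} and the boundedness of $\varphi$,
\[
\|D_{l,p}\|_2\le C\min\big\{\varepsilon_{l-1},I_{p-1}^{-1/2}\big\}
\le C\,\varepsilon_{l-1}^{1/2}\,I_{p-1}^{-1/4}.
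\]
The right-hand side is summable over $(l,p)$. Hence \eqref{eq:abs} is finite and
Theorem~\ref{thm:main} applies. If $\PP_L(l)\propto\varepsilon_{l-1}^{1/2}$ and
$\PP_P(p)\propto I_{p-1}^{-1/4}$, the same bound shows that
$\E[\est^2]=\sum_{l,p}\|D_{l,p}\|_2^2/(\PP_L(l)\PP_P(p))$ is finite. \qed

\end{document}
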